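# Re-calibrating a Cox Model With Risk Factor Summaries From Survivors or Cases of Mixed Ages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cox model is often moved to a new population by keeping its hazard ratios and choosing the baseline hazard that reproduces the population's survival curve. This requires the risk factor distribution at the time origin. Published summaries usually describe a different group, such as disease-free survey participants or registry patients, pooled over ages. How that group differs from the population depends on the very baseline hazard being sought. We ask whether such summaries suffice. We assume known hazard ratios, time-fixed risk factors with a finite mean relative risk, and selection that depends only on age and disease status, whose distribution in the group is known. For one event type, the survival curve and the pooled risk factor distribution determine the baseline hazard, for every mixture of ages, survivors and cases. For bounded risk factors, every pooled distribution corresponds to exactly one population, and finitely many pooled means can be matched by a strictly convex program. The resulting estimator is asymptotically normal under regularity conditions that include a finite age grid. For surveys of survivors, we bound the error in projected risks with a sharp constant that does not involve the hazard ratios. Under competing risks with known bounded hazard ratios and known cumulative incidence curves, such a survey identifies all baseline hazards if every risk profile has an average probability above one half of staying event-free from the youngest surveyed age until the survey. One half cannot be lowered, even with two causes and three risk profiles.

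## 1. INTRODUCTION

A risk prediction model built in one cohort usually needs re-calibration before it is used in another. Under the Cox model, the common remedy keeps the log hazard ratios $\beta_0$ and adjusts the cumulative baseline hazard $\Lambda_0$ to the incidence of the target population (Gail et al., 1989; Liu et al., 2014; Pal Choudhury et al., 2020). Zheng, Zheng and Hsu (2020) showed how to do this when the target supplies only summary statistics. With $S(t)$ the target's disease-free probability at age $t$, they solve

$$\int \exp\{-\Lambda_0(t)\exp(\beta_0^Tz)\}\,F(dz)=S(t). \tag{1}$$

They replace the risk factor distribution $F$ by the source sample, re-weighted by empirical likelihood to match published means.

In (1), $F$ is the distribution at the time origin, and its means are rarely the ones published. A survey or an enrollment table describes people who are still disease-free at a range of later ages. A registry describes patients diagnosed at a range of ages. In the application of Zheng et al., for instance, the survival curves start at age 50, while the prevalences from the PLCO trial describe women enrolled between 55 and 74.

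The difference can matter, because people at high risk leave the disease-free population first (Vaupel et al., 1979). Suppose the relative risks are exponentially distributed and a survey is taken at an age by which 30% have had the disease. Inserting the exact survey distribution in (1) then overstates $\Lambda_0$ by 43% at every age (Section 5). The correction is circular, since undoing the selection requires $\Lambda_0$ at all the ages represented in the group. Moreover, a published table does not say which risk factors go with which age.

Existing methods cover parts of this problem. The attributable risk formula of Bruzzi et al. (1985) uses cases only, but is exact for the hazard only when applied separately at each age. Chan and Wang (2012) recover a covariate distribution from prevalent data in which covariates are linked to individual times. Without the curve $S$, a sample truncated on the outcome need not identify the baseline hazard (Zilberstein et al., 2026).

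Two other literatures are mathematically closer. Successive sampling estimators (Andreatta and Kaufman, 1986; Bickel et al., 1992; Gile, 2011) correspond to a group made of all cases arising before one age, where the selection involves a single unknown scalar. For survivors at finitely many ages, our equations can be rewritten as a mixed logit share inversion with ages as the products. Uniqueness in that special case can be deduced from demand inversion arguments (Berry et al., 1995; Berry et al., 2013). We are not aware of results for arbitrary mixtures of survivors and cases, or of counterparts to the sharp bounds below.

In this article we show that, for one event type with known hazard ratios, it does not matter for identification whose risk factors are summarized. The selection must depend only on age and disease status, and their distribution in the group must be known. The reason is a convexity property of (1). Its solution is a convex function of $\exp(-\beta_0^Tz)\log f(z)$, where $f$ is the density of $F$, and its gradient is the risk factor distribution among cases of age $t$. This yields an estimator defined by a convex program, whereas the direct adaptation of empirical likelihood weights can have several solutions. For surveys of survivors we also find the exact worst-case sensitivity of projected risks to errors in the survey. Finally, we show that competing risks can destroy identification from such a survey, and we find the sharp threshold for a survival condition that rules this out.

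Section 2 sets up the problem and the estimator. Section 3 gives the identification, stability and large sample results, and Section 4 treats competing risks. Section 5 contains two analytic examples, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. METHODS

### 2.1 Notation and Models

Let $T$ be the age at disease onset, measured from the time origin, and let $Z$ be a vector of time-fixed risk factors. Put $r(z)=\exp(\beta_0^Tz)$. In the target population,
$$\Pr(T>t\mid Z)=\exp\{-\Lambda_0(t)r(Z)\}.$$
The marginal curve $S$ is continuous and nonincreasing on $[0,\tau]$, with $S(0)=1$ and $S(\tau)>0$. We write $G[\phi]=\int\phi\,dG$ and $a^{\otimes2}=aa^T$.

Fix $\beta_0$ and $S$, and let $\mathcal F$ be the set of distributions with $F[r]<\infty$. Each $F\in\mathcal F$ determines a unique solution $\Lambda_F$ of (1), which is continuous and nondecreasing. It also determines

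$$F_t(dz)=\frac{e^{-\Lambda_F(t)r(z)}F(dz)}{S(t)},\qquad m_t=F_t[r],\qquad C_t(dz)=\frac{r(z)F_t(dz)}{m_t}.$$

Here $F_t$ is the distribution of $Z$ among people who are disease-free at age $t$, whom we call survivors. Likewise $C_t$ is its distribution among cases diagnosed at age $t$.

The summarized group is described by a *design* $(\alpha_0,\alpha_1)$. These are nonnegative measures on $[0,\tau]$, with combined mass one, which give the ages of its survivors and of its cases. We assume that all birth cohorts share $F$ and $\Lambda_0$, and that inclusion in the group is unrelated to $Z$ given age and disease status. The pooled distribution of $Z$ in the group is then

$$Q=\mathcal M(F)=\int F_t\,\alpha_0(dt)+\int C_t\,\alpha_1(dt). \tag{2}$$

A survey of survivors has $\alpha_1=0$, a case series has $\alpha_0=0$, and the overall column of a case-control table has both components. Zheng et al. (2020) treat the design in which $\alpha_0$ is a unit mass at zero, so that $Q=F$. For other designs $\mathcal M$ is nonlinear, because $\Lambda_F$ depends on $F$.

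### 2.2 Proposed Estimation Method

Suppose the group reports $\mu_0=Q[h]$ for a known vector function $h$. Let $\nu$ be a reference distribution, in practice the source sample. For a vector $\gamma$, define the scalar $v_t=v_t(\gamma)$ by

$$\nu[e_t]=S(t),\qquad e_t(z)=\exp\big[r(z)\{\gamma^Th(z)-v_t\}\big]. \tag{3}$$

Then $F^\gamma=e_0\nu$ is a probability distribution, with
$$\Lambda_{F^\gamma}(t)=v_t-v_0,\qquad F^\gamma_t=e_t\nu/S(t).$$
The weights $e_0$ resemble raking weights with unit-specific scale factors (Deville and Särndal, 1992). Here the scale factor is the relative risk. Define

$$\Psi(\gamma)=\int v_t\,(\alpha_0+\alpha_1)(dt)+\int F_t^\gamma[1/r]\,\alpha_0(dt).$$

**Theorem 1.** *Let $\nu$ have bounded support and let $h$ be bounded. Suppose $\mu_0$ is interior to the convex hull of the support of $h(Z)$ under $\nu$. Then, for every design, $\nabla\Psi(\gamma)=\mathcal M(F^\gamma)[h]$. With $g_t=h-C_t^\gamma[h]$, the Hessian of $\Psi$ is*

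$$H=\int F^\gamma_t[r\,g_t^{\otimes2}]\,\alpha_0(dt)+\int C^\gamma_t[r\,g_t^{\otimes2}]\,\alpha_1(dt),$$

*and it is positive definite. The equation $\mathcal M(F^\gamma)[h]=\mu_0$ has exactly one solution, the minimizer of $\Psi(\gamma)-\gamma^T\mu_0$.*

Convex programs are familiar in biased sampling with known selection functions (Gill et al., 1988); here the selection function involves the unknown $\Lambda_0$. The quantities $v_t$ and $v_t+F^\gamma_t[1/r]$ have the forms of a shortfall risk (Föllmer and Schied, 2002) and an optimized certainty equivalent (Ben-Tal and Teboulle, 2007).

To estimate $\Lambda_0$, take $\nu$ to be the empirical distribution of the source risk factors $Z_1,\dots,Z_n$. Replace $\beta_0$, $S$, $\mu_0$ and the design by estimates, and minimize. The estimator is

$$\widehat\Lambda_0(t)=\hat v_t(\hat\gamma)-\hat v_0(\hat\gamma).$$

Without constraints, it reduces to the unweighted estimator of Zheng et al. (2020). If the group's whole distribution is available, as a sample with no ages attached, take $\nu$ to be that sample and $h$ the indicators of all but one of its atoms.

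## 3. IDENTIFICATION AND LARGE SAMPLE RESULTS

We first show that the pooled distribution loses nothing for identification.

**Theorem 2.** *Fix $\beta_0$, $S$ and any design.*

*(a) The map $\mathcal M$ is one-to-one on $\mathcal F$. Thus $Q$ determines $F$ and $\Lambda_0$ on $[0,\tau]$.*

*(b) For a compact set $\mathcal Z$, the map $\mathcal M$ is a homeomorphism of the distributions on $\mathcal Z$ onto themselves, in the weak topology. The map from $Q$ to $\Lambda_0$ is continuous for the supremum norm on $[0,\tau]$.*

No rare disease approximation is involved, and the hazard ratios may be of any size. By (a), a registry needs no survey of healthy people. Its incidence curve, together with the age distribution and the pooled risk factor distribution of its patients, determines the baseline hazard. By (b), any weakly consistent estimate of $Q$ on $\mathcal Z$ gives a uniformly consistent estimate of $\Lambda_0$.

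Next we ask how much an error in $Q$ can be amplified. Let $d$ denote total variation distance. For $t_0<t_1$, write the projected risk as

$$p_F(z)=1-\exp\big[-\{\Lambda_F(t_1)-\Lambda_F(t_0)\}r(z)\big].$$

For a survey of survivors, put

$$\kappa(t)=\int_{[0,t]}\frac{S(t)}{S(s)}\,\alpha_0(ds).$$

This is the expected fraction of participants who are aged at most $t$ and will be disease-free at $t$.

**Theorem 3.** *Let $\alpha_1=0$, $0\le t_0<t_1\le\tau$ and $\kappa(t_0)>0$. For all $F,\tilde F\in\mathcal F$,*

$$F_{t_0}\big[\,|p_{\tilde F}-p_F|\,\big]\;\le\; d(\tilde F_{t_0},F_{t_0})\;\le\;\frac{d\{\mathcal M(\tilde F),\mathcal M(F)\}}{\kappa(t_0)}. \tag{4}$$

*The constant is sharp for every such design and $t_0$. If $S$ is strictly decreasing and $\beta_0\ne0$, the ratio of the left side to the right side has supremum one over $F$, $\tilde F$ and $t_1$.*

The left side is the mean absolute error of the projected risks among the people who receive a projection at age $t_0$. The constant depends on neither the hazard ratios nor the number of risk factors, and it can be computed from the published summaries.

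We turn to the estimator. Let $F^*$ be the source distribution of $Z$, and let $\gamma_0$ be the solution in Theorem 1 for $\nu=F^*$. Put $F^\dagger=F^{\gamma_0}$ and $\Lambda_0^\dagger=\Lambda_{F^\dagger}$.

**Theorem 4.** *Under conditions A1–A3 of Appendix A, $\widehat\Lambda_0$ exists with probability tending to one. At each age $s_j$ of the finite grid in A3,
$$\sqrt n\{\widehat\Lambda_0(s_j)-\Lambda_0^\dagger(s_j)\}\to N(0,\sigma_j^2)$$
in distribution, with $\sigma_j^2$ given by (8). If the target distribution equals $F^\gamma$ for some $\gamma$, then $\Lambda_0^\dagger=\Lambda_0$.*

The last condition holds when $F=F^*$. It also holds when $Z$ is categorical, $F$ and $F^*$ have the same support, and $h$ lists the indicators of all cells but one. Otherwise, for a survey of survivors, (4) with $\tilde F=F^\dagger$ bounds the asymptotic error in the projected risks.

## 4. COMPETING RISKS

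If the competing event has a hazard that does not depend on $Z$, it changes neither $F_t$ nor $C_t$. Theorems 1–4 then hold with $S$ the limit of the Kaplan–Meier curve that censors the competing event. Under the model of Fine and Gray (1999), Theorems 1 and 2 apply to a case series, with $1-S$ the cumulative incidence of the disease.

Now suppose that $J$ causes have hazards $\lambda_j(t)r_j(z)$, with cause 1 the disease. The $r_j$ are known, bounded, and bounded away from zero. The $\lambda_j$ are unknown and integrable on $[0,\tau]$. The target reports the cumulative incidence functions $I_1,\dots,I_J$, and a survey gives $Q=\int F_t\,\alpha_0(dt)$. In this section $S(t)$, $S(t\mid z)$ and $F_t$ refer to being free of all events. Identifying $F$ and the $\lambda_j$ identifies every absolute risk.

Let $a$ be the smallest point of the support of $\alpha_0$, and define

$$\omega(z)=\int\frac{S(t\mid z)}{S(a\mid z)}\,\frac{\alpha_0(dt)}{S(t)}\Big/\int\frac{\alpha_0(dt)}{S(t)}.$$

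The measure $\alpha_0(dt)/S(t)$ restores each surveyed age group to its original size. So $\omega(z)$ is the average probability that a person with profile $z$, event-free at the youngest surveyed age, is still event-free at the time of the survey.

**Theorem 5.** *(a) Suppose the true model has $\omega(z)>1/2$ for $F$-almost every $z$. Then every model with the same $r_j$, the same $I_j$ and the same $Q$ under $\alpha_0$ has the same $F$ and the same cumulative baseline hazards.*

*(b) For every $\epsilon>0$ there are two models with $J=2$, three risk profiles and the same $r_1,r_2$, and a survey at two ages, with the following properties. Both models satisfy $\omega>1/2-\epsilon$. They have the same $I_1$, $I_2$ and $Q$. Their cumulative baseline hazards for the disease differ.*

Part (a) allows any number of causes and places no survival condition on the rival model. It holds, for example, if every profile has a better than even chance of staying event-free from the youngest surveyed age to the oldest. Part (b) shows that the unconditional identification in Theorem 2 is lost as soon as a second cause depends on the risk factors.

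## 5. ANALYTIC EXAMPLES

**Ignoring the selection.** For a survey of survivors, $dQ/dF$ is a nonincreasing function of $r$. Chebyshev's association inequality gives $Q[e^{-vr}]\ge F[e^{-vr}]$ for $v\ge0$. Using $Q$ in place of $F$ in (1) therefore never understates $\Lambda_0$.

If $r(Z)$ is gamma distributed with shape $k$ and unit rate, then $S=(1+\Lambda_0)^{-k}$. Survivors at age $s$ have shape $k$ and rate $1+\Lambda_0(s)$. A survey at that age thus gives

$$\Lambda_Q(t)/\Lambda_0(t)=S(s)^{-1/k}\quad\text{whenever }\Lambda_0(t)>0.$$

The ratio is about $1.005$ for $k=4$ and $S(s)=0.98$, so little is at stake for a rare disease with weak risk factors. It is $1.43$ for $k=1$ and $S(s)=0.7$. For a case series at one age, the ratio tends to $k/(k+1)$ as the disease becomes rare, so the bias does not vanish.

**Ordinary calibration weights can have several roots.** Let $F^*$ be uniform on three profiles with $r=(1,2,20)$ and $h=(0,1,-7)$. Take a survey at one age $s$, with $S(s)=F^*[2^{-r}]$. Let $G^x$ be the empirical likelihood re-weighting of $F^*$ with $G^x[h]=x\in(-7,1)$, and let $y(x)=G^x_s[h]$. The direct adaptation of the method of Zheng et al. would solve $y(x)=\mu_0$.

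At $x=-2$ we have $G^x=F^*$, and the derivative of the log weights is $(h+2)/\mathrm{var}^*(h)$. Differentiating (1) gives

$$\mathrm{var}^*(h)\,y'(-2)=\mathrm{var}_s(h)-(F^*_s[h]+2)\,\frac{\mathrm{cov}_s(h,r)}{F^*_s[r]},$$

where the subscript $s$ denotes moments under $F_s^*$. Since $F^*_s$ is within $2\times10^{-6}$ of $(2/3,1/3,0)$, the right side is within $10^{-3}$ of $2/9-7/18=-1/6$.

On the other hand, $y(x)$ tends to $-7$ and $1$ at the left and right ends of the interval. Hence $y(x)=y(-2)$ has at least three roots, even though the source and target distributions coincide. The roots give different values of $\Lambda_0(s)$, because the vectors $1$, $e^{-vr}$ and $he^{-vr}$ are linearly independent for $v>0$. The same argument applies to exponential tilting. By Theorem 1, the weights in (3) never have this defect.

## 6. DISCUSSION

For one event type, and under the assumptions of Section 2.1, re-calibration does not need the risk factor distribution at the time origin. The pooled distribution of any known mixture of survivors and cases determines the same baseline hazard. A report intended for this use should give the group's age distribution, by disease status, along with its risk factor summaries.

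The assumptions have real content. Hazard ratios must be transportable, risk factors must not change with age, and birth cohorts must be alike. Theorem 2(b) shows that $Q$ and $S$ alone cannot be used to check them when the risk factors are bounded.

Theorem 3 has no analogue for case series that is uniform in the hazard ratios. If $1/2<S(\tau)<1$, compare a population in which everyone has $r=1$ with one in which half have $r=1$ and half have $r=\epsilon$. As $\epsilon\to0$, their cases become indistinguishable, while the risks from age zero for the profile $r=1$ differ by a factor of two.

Theorem 5 concerns survivors only, and the corresponding question for case series remains open. We have not established efficiency of the estimator, and we report no simulations or data analyses.

## Appendix A: Regularity Conditions

**A1.** The source observations are independent and identically distributed, and $Z$ is bounded. Also
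$$\hat\beta-\beta_0=n^{-1}\sum_i\ell_i+o_p(n^{-1/2}),$$
where $\ell_i$ is a function of the $i$th observation, with $\mathrm E(\ell_i\mid Z_i)=0$ and finite covariance $\Sigma_\beta$. The partial likelihood estimator has such an expansion under the usual conditions (Andersen and Gill, 1982).

**A2.** The function $h$ is bounded, and $\mu_0$ is interior to the convex hull of the support of $h(Z)$ under $F^*$.

**A3.** The design is supported on a grid $0=s_0<\dots<s_K\le\tau$. Let $\eta$ collect $\mu_0$, the values $S_k=S(s_k)$, and the masses $\alpha_{0k},\alpha_{1k}$. The estimate $\hat\eta$ is independent of the source data, and $\sqrt n(\hat\eta-\eta)\to N(0,\Sigma_\eta)$, where $\Sigma_\eta$ may be singular. The estimated masses are nonnegative and sum to one, $\hat S_0=1$, and $0<\hat S_k\le1$.

## Appendix B: Proof of Theorem 1

On the support of $\nu$ we have $0<r_-\le r\le r_+<\infty$. The left side of (3) decreases strictly from $\infty$ to $0$ as a function of $v_t$. So $v_t$ is well defined and smooth in $\gamma$. It and its derivatives are bounded uniformly in $t$ on compact sets of $\gamma$, which justifies differentiation under the integrals. We drop the superscript $\gamma$.

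Differentiating (3) gives $\nabla v_t=C_t[h]$, and hence $\nabla e_t=r g_te_t$. Therefore
$$\nabla F_t[1/r]=F_t[h]-C_t[h],$$
and $\nabla\Psi=\mathcal M(F^\gamma)[h]$ follows. Since $F_t[rg_t]=0$ and $C_t[g_t]=0$, a second differentiation gives

$$\nabla F_t[h]=F_t[r\,g_t^{\otimes2}],\qquad \nabla C_t[h]=\mathrm{cov}_{C_t}(h,rg_t)=C_t[r\,g_t^{\otimes2}].$$

This is the stated Hessian. If $c^THc=0$, then $c^Th$ is $\nu$-almost surely constant. The interior condition then forces $c=0$.

It remains to show that the minimum is attained. For a unit vector $c$, there is $\epsilon>0$ such that $B=\{c^T(h-\mu_0)\ge\epsilon\}$ has $\nu(B)>0$. Take $\gamma=kc$ with $k>0$, and put $x=k(c^T\mu_0+\epsilon)$. If $v_t<x$, then
$$1\ge S(t)\ge\nu(B)e^{r_-(x-v_t)}.$$
So $v_t\ge x+r_-^{-1}\log\nu(B)$, and this inequality is trivial if $v_t\ge x$. It follows that

$$\Psi(kc)-kc^T\mu_0\ge k\epsilon+r_-^{-1}\log\nu(B)\to\infty.$$

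A finite convex function on a Euclidean space that tends to infinity along every ray from the origin has bounded level sets. The minimum is therefore attained, and it is unique by strict convexity. ∎

## Appendix C: Proof of Theorem 2

By (2), $\mathcal M(F)=w(r)F$, where

$$w(x)=\int\frac{e^{-\Lambda_F(t)x}}{S(t)}\Big\{\alpha_0(dt)+\frac{x}{m_t}\,\alpha_1(dt)\Big\}>0. \tag{5}$$

**Part (a).** Suppose $\mathcal M(F)=\mathcal M(\tilde F)=Q$, and mark quantities belonging to $\tilde F$ with a tilde. By (5), $F$ and $\tilde F$ are equivalent. Define

$$\theta=\frac1r\log\frac{d\tilde F}{dF}=\frac1r\log\frac{w(r)}{\tilde w(r)}.$$

We first check that $Q[|\theta|]<\infty$. Let $a_0,a_1$ be the masses of $\alpha_0,\alpha_1$. The functions $S$ and $m_t$ are bounded above and away from zero on $[0,\tau]$. So for some $c<\infty$,

$$c^{-1}e^{-cx}\le\frac{w(x)}{a_0+a_1x}\le c,$$

and likewise for $\tilde w$. Hence $|\theta|\le c'(1+1/r)$ for some $c'<\infty$.

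If $a_0=0$, then $Q[1/r]=F[w(r)/r]\le c$, and we are done. If $a_0>0$, then $w$ and $\tilde w$ are positive and continuously differentiable on $[0,1]$. They share the value $\int\alpha_0(dt)/S(t)$ at zero. So $\theta$ is bounded on $\{r\le1\}$, and hence everywhere.

Put $A_t=\Lambda_{\tilde F}(t)-\Lambda_F(t)$, so that $d\tilde F_t/dF_t=e^{r(\theta-A_t)}$. Subtracting the constant $A_t$ from $\theta$ does not change a difference of two expectations. For $\alpha_0$-almost every $t$ we thus have

$$\tilde F_t[\theta]-F_t[\theta]=F_t\big[(\theta-A_t)\{e^{r(\theta-A_t)}-1\}\big]\ge0.$$

For $\alpha_1$-almost every $t$, with KL denoting Kullback–Leibler divergence,

$$\tilde C_t[\theta]-C_t[\theta]=\frac{\tilde F_t[r(\theta-A_t)]}{\tilde m_t}-\frac{F_t[r(\theta-A_t)]}{m_t}=\frac{\mathrm{KL}(\tilde F_t\|F_t)}{\tilde m_t}+\frac{\mathrm{KL}(F_t\|\tilde F_t)}{m_t}\ge0.$$

In either display, equality requires $\theta=A_t$ almost surely. Integrating the displays against $\alpha_0$ and $\alpha_1$ and adding gives $Q[\theta]-Q[\theta]=0$. So $\theta$ is almost surely constant. Since $F[e^{r\theta}]=1$, the constant is zero, and $\tilde F=F$.

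**Part (b).** On $\mathcal Z$ we have $0<r_-\le r\le r_+<\infty$. Let $F^{(k)}\to F$ weakly. The functions $v\mapsto F^{(k)}[e^{-vr}]$ converge pointwise to a strictly decreasing limit, so $\Lambda_{F^{(k)}}(t)\to\Lambda_F(t)$ for each $t$. This convergence is uniform, because the functions are monotone and the limit is continuous.

The $m_t^{(k)}$ then converge and stay in $[r_-,r_+]$. By (5), $w^{(k)}\to w$ uniformly on $[r_-,r_+]$. Thus $\mathcal M$ is weakly continuous, and its image is compact.

Let $Q$ have finitely many atoms. Apply Theorem 1 with $\nu=Q$, with $h$ the indicators of all atoms but one, and with $\mu_0=Q[h]$. This gives $\gamma$ with $\mathcal M(F^\gamma)=Q$; for a single atom, $\mathcal M(Q)=Q$ directly. Such $Q$ are dense, so $\mathcal M$ is onto.

A continuous bijection of a compact metric space onto itself is a homeomorphism. Continuity of $F\mapsto\Lambda_F$ was shown above. ∎

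## Appendix D: Proof of Theorem 3

**First inequality.** The difference $p_{\tilde F}-p_F$ has one sign for all $z$. Also
$$F_{t_0}[p_F]=\tilde F_{t_0}[p_{\tilde F}]=1-S(t_1)/S(t_0).$$
Since $0\le p_{\tilde F}\le1$, we get

$$F_{t_0}[|p_{\tilde F}-p_F|]=\big|F_{t_0}[p_{\tilde F}]-\tilde F_{t_0}[p_{\tilde F}]\big|\le d(\tilde F_{t_0},F_{t_0}).$$

**Second inequality.** Write $t=t_0$, and let $f,\tilde f$ be densities with respect to $F+\tilde F$. Put $\theta=r^{-1}\log(\tilde f/f)\in[-\infty,\infty]$ and $A_s=\Lambda_{\tilde F}(s)-\Lambda_F(s)$. The function

$$\delta_s=\tilde fe^{-\Lambda_{\tilde F}(s)r}-fe^{-\Lambda_F(s)r}$$

has the sign of $\theta-A_s$ and integrates to zero. Write $\delta_s(B)$ for its integral over $B$. For $B=\{\theta>A_t\}$ we have $\delta_t(B)=S(t)\,d(\tilde F_t,F_t)$. We claim that

$$\delta_s(B)\ge0\ \text{ for all }s,\qquad \delta_s(B)\ge\delta_t(B)\ \text{ for }s\le t. \tag{6}$$

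Suppose $A_s\le A_t$. On $B$, write
$$\delta_s=\tilde fe^{-\Lambda_{\tilde F}(s)r}\,\{1-e^{-r(\theta-A_s)}\}.$$
Both factors are nonnegative. If $s\le t$, each is at least its value at $t$. This gives (6).

Suppose instead that $A_s>A_t$. On $B^c$, write
$$-\delta_s=fe^{-\Lambda_F(s)r}\,\{1-e^{r(\theta-A_s)}\}.$$
The same two observations apply, and $\delta_s(B)=-\delta_s(B^c)$. So (6) holds again. Consequently,

$$\mathcal M(\tilde F)(B)-\mathcal M(F)(B)=\int\frac{\delta_s(B)}{S(s)}\,\alpha_0(ds)\ge\kappa(t)\,d(\tilde F_t,F_t).$$

**Sharpness.** Take three profiles with relative risks $N^2,N,1$. Put $\epsilon=S(t_0)-S(t_1)>0$, and let

$$F=(1-S(t_0),\,0,\,S(t_0)),\qquad \tilde F=(1-S(t_0),\,\epsilon,\,S(t_1)).$$

At any age, the surviving fractions of the three profiles have the form $(x^{N^2},x^N,x)$. Let $N\to\infty$ along a subsequence on which they converge. If one has a positive limit, all later ones have limit one. The surviving masses at age $s$ therefore converge to those obtained by removing mass $1-S(s)$ in order of decreasing risk.

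Hence $S(s)(\tilde F_s-F_s)\to(0,y_s,-y_s)$, where
$$y_s=\min[\epsilon,\{S(s)-S(t_1)\}_+].$$
The distribution $F_{t_0}$ concentrates on the third profile, where $p_F\to\epsilon/S(t_0)$ and $p_{\tilde F}\to0$. So the left side of (4) tends to $\epsilon/S(t_0)$, while

$$d\{\mathcal M(\tilde F),\mathcal M(F)\}\to\int\frac{y_s}{S(s)}\,\alpha_0(ds)\le\epsilon\Big\{\frac{\kappa(t_0)}{S(t_0)}+\frac{\alpha_0((t_0,t_1))}{S(\tau)}\Big\}.$$

Letting $t_1\downarrow t_0$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Use the subscript $k$ for age $s_k$. All coefficients below are evaluated at $\nu=F^*$ and $\gamma=\gamma_0$. The unknowns $(\gamma,v_0,\dots,v_K)$ solve

$$\nu[e_k]=S_k\quad(0\le k\le K),\qquad\sum_k\Big\{\alpha_{0k}\frac{\nu[he_k]}{\nu[e_k]}+\alpha_{1k}\frac{\nu[hre_k]}{\nu[re_k]}\Big\}=\mu_0. \tag{7}$$

The derivative of the first block in $(v_0,\dots,v_K)$ is diagonal, with entries $-S_km_k\neq0$. Its Schur complement in the full Jacobian is $H$. So the Jacobian is nonsingular.

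The integrands and their first two derivatives in the unknowns and in $\beta$ are bounded on compact parameter sets. By the uniform law of large numbers, the sample equations and their Jacobian converge uniformly near the population root. At that root, the sample equations hold up to $O_p(n^{-1/2})$. The inverse function theorem then gives, with probability tending to one, a sample root at distance $O_p(n^{-1/2})$.

By A2, $\mu_0$ is interior to the hull of finitely many support points. So $\hat\mu$ is interior to the hull of the $h(Z_i)$ with probability tending to one. The proof of Theorem 1 uses only $0<S_k\le1$ on the grid, so the sample root is unique and equals the estimator.

We now linearize (7). A dot denotes estimate minus limit, and equalities hold up to $o_p(n^{-1/2})$. With $\mathbb P_n$ the source empirical distribution, define

$$D_k[\phi]=\frac{(\mathbb P_n-F^*)[\phi e_k]}{S_k}+F_k[\phi\,Z^T\log e_k]\,\dot\beta-F_k[\phi]\,\frac{\dot S_k}{S_k}.$$

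For a fixed bounded $\phi$, the change in $F_k[\phi]=\nu[\phi e_k]/S_k$ is
$$D_k[\phi]+F_k[\phi\,r(\dot\gamma^Th-\dot v_k)].$$
Taking $\phi=1$ gives
$$\dot v_k=\dot\gamma^TC_k[h]+D_k[1]/m_k.$$
Taking $\phi=g_k$ shows that the change in $F_k[h]$ is
$$D_k[g_k]+F_k[rg_k^{\otimes2}]\dot\gamma.$$
Taking $\phi=rg_k$, and allowing for the dependence of $r$ on $\beta$, shows that the change in $C_k[h]$ is

$$D_k\big[rg_k-C_k[rg_k]\big]/m_k+C_k[rg_k^{\otimes2}]\dot\gamma+C_k[g_kZ^T]\dot\beta.$$

Put $b_k=\alpha_{0k}g_k+\alpha_{1k}(rg_k-C_k[rg_k])/m_k$. The last equation of (7) becomes

$$H\dot\gamma=\dot\mu-\sum_k\big\{\dot\alpha_{0k}F_k[h]+\dot\alpha_{1k}C_k[h]+D_k[b_k]+\alpha_{1k}C_k[g_kZ^T]\dot\beta\big\}.$$

Define

$$c=H^{-1}(C_j[h]-C_0[h]),\qquad \xi_k=\frac{I(k=j)-I(k=0)}{m_k}-c^Tb_k.$$

Substituting into $\dot v_j-\dot v_0$ yields

$$\widehat\Lambda_0(s_j)-\Lambda_0^\dagger(s_j)=(\mathbb P_n-F^*)\Big[\sum_k\frac{\xi_ke_k}{S_k}\Big]+d_\beta^T\dot\beta+d_\eta^T\dot\eta+o_p(n^{-1/2}),$$

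where
$$d_\beta=\sum_k\big\{F_k[Z\xi_k\log e_k]-\alpha_{1k}C_k[Z\,c^Tg_k]\big\}.$$
The entries of $d_\eta$ corresponding to $\mu_0$, $S_k$, $\alpha_{0k}$ and $\alpha_{1k}$ are, respectively,
$$c,\qquad -F_k[\xi_k]/S_k,\qquad -c^TF_k[h],\qquad -c^TC_k[h].$$

The first two terms of the expansion are asymptotically uncorrelated by A1, and the third is independent of them by A3. The central limit theorem gives the result, with

$$\sigma_j^2=\mathrm{var}^*\Big(\sum_k\xi_ke_k/S_k\Big)+d_\beta^T\Sigma_\beta d_\beta+d_\eta^T\Sigma_\eta d_\eta. \tag{8}$$

Finally, if $F=F^\gamma$, then $\mathcal M(F^\gamma)[h]=\mu_0$. By Theorem 1, $\gamma=\gamma_0$, and so $\Lambda_0^\dagger=\Lambda_0$. ∎

## Appendix F: Proof of Theorem 5

**Part (a).** Consider a second model with the same $I_j$ and $Q$. Both $F$ and $\tilde F$ are equivalent to $Q$, and the models share $S=1-\sum_j I_j$. Put

$$f_t=S(t\mid\cdot),\qquad\tilde f_t=\frac{d\tilde F}{dF}\,\tilde S(t\mid\cdot),\qquad\delta_t=\tilde f_t-f_t,\qquad\lambda=\sum_j\lambda_jr_j.$$

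Write $\|\cdot\|$ for the norm of $L^1(F)$, and let a prime denote differentiation in $t$. Equality of the incidence curves means that, for almost every $t$,
$$\lambda_jF[r_jf_t]=\tilde\lambda_jF[r_j\tilde f_t].$$
With the probability densities $\tilde\pi_j=r_j\tilde f_t/F[r_j\tilde f_t]$, this gives the exact linear equation

$$\delta_t'=-\lambda\delta_t+\sum_j\lambda_jF[r_j\delta_t]\,\tilde\pi_j. \tag{9}$$

Equation (9) is the forward equation of a Markov jump process, and we use the usual $L^1$ estimate for such equations. For $t\ge a$, put $\rho_t=S(t\mid\cdot)/S(a\mid\cdot)$ and $\zeta_t=\delta_t-\rho_t\delta_a$. Then $\zeta_a=0$ and
$$\zeta_t'=-\lambda\zeta_t+\sum_j\lambda_jF[r_j\delta_t]\tilde\pi_j.$$
For each $z$, the function $|\zeta_t(z)|$ is absolutely continuous in $t$. Bounding its derivative and integrating over $z$ gives

$$\frac d{dt}\|\zeta_t\|\le-F[\lambda|\zeta_t|]+F[\lambda|\delta_t|]\le F[\lambda\rho_t|\delta_a|].$$

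Since $\rho_t'=-\lambda\rho_t$, it follows that $\|\zeta_t\|\le F[(1-\rho_t)|\delta_a|]$. Hence

$$F[\mathrm{sgn}(\delta_a)\,\delta_t]\ge F[(2\rho_t-1)|\delta_a|].$$

Integrate this inequality against $\alpha_0(dt)/S(t)$. The left side vanishes, because the two models have the same $Q$. So $F[(2\omega-1)|\delta_a|]\le0$, and therefore $\delta_a=0$.

By (9), $\|\delta_t'\|\le2\sup_z\lambda(t,z)\,\|\delta_t\|$. Gronwall's inequality, applied forward and backward from $a$, gives $\delta_t=0$ on $[0,\tau]$. Thus $\tilde F=F$, and $\tilde\lambda_j=\lambda_j$ almost everywhere.

**Part (b).** Use three profiles, coded by two dummy variables, with

$$r_1=(N^4,\,1,\,N^{-2}),\qquad r_2=(N^2,\,1,\,M).$$

Up to constants absorbed by the baseline hazards, these are log-linear in the dummy variables. Let $\tau=3$. Only cause 2 acts during $(0,1)$ and $(2,3)$, and only cause 1 acts during $(1,2)$.

Once $S(1),S(2),S(3)$ are fixed, let $S$ be linear between the integers. This fixes $I_1$ and $I_2$. Every initial distribution $x$ then determines a unique model with these incidence curves. Indeed, in a stage governed by cause $j$, the event-free mass of profile $i$ is multiplied by $y_i=e^{-vr_j(i)}$, where $v$ is determined by the prescribed total mass.

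Let $\Phi(x)$ be the vector of event-free masses at age 3. By the implicit function theorem, $\Phi$ is smooth up to the boundary of the simplex. Differentiating the mass constraint shows that the derivative of one stage, on the plane of vectors that sum to zero, is

$$P=\mathrm{diag}(y)+\pi\,(\mathbf 1-y)^T. \tag{10}$$

Here $\pi$ is the probability vector with $\pi_i$ proportional to $r_j(i)$ times the mass of profile $i$ at the end of the stage.

Choose a reference model whose three increments $v$ are $N^{-1}$, $N$ and $N^{-3}$, and whose masses at age 2 are proportional to $(1,N^3,1)$. Running backward and normalizing determines its initial distribution $x^*$, which is interior. It also determines $S(1),S(2),S(3)$.

Let $M\to\infty$ and then $N\to\infty$. Each matrix (10) tends to the matrix of a map of the profiles, as follows.

| Stage | $y$ | $\pi$ proportional to | Limiting images of $1,2,3$ |
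|---|---|---|---|
| 1 | $(e^{-N},\,e^{-1/N},\,e^{-M/N})$ | $(N^2e^{N^5},\,N^3e^{N},\,Me^{1/N})$ | $3,2,3$ |
| 2 | $(e^{-N^5},\,e^{-N},\,e^{-1/N})$ | $(N^4,\,N^3,\,N^{-2})$ | $1,1,3$ |
| 3 | $(e^{-1/N},\,e^{-1/N^3},\,e^{-M/N^3})$ | $(N^2e^{-1/N},\,N^3e^{-1/N^3},\,Me^{-M/N^3})$ | $1,2,2$ |

The composition sends $1,2,3$ to $2,1,2$. On the sum-zero plane, it has eigenvalues $-1$ and $0$.

Choose $b\in(0,1)$ with $b/(1+b)>1/2-\epsilon$. Let $\alpha_0$ have masses proportional to $b$ and $S(3)$ at ages 0 and 3. Then

$$Q(x)=\frac{bx+\Phi(x)}{b+S(3)}.$$

Every model with these incidence curves has
$$\omega(z)=\frac{b+S(3\mid z)}{b+1}>\frac12-\epsilon.$$
At $x^*$, the Jacobian determinant of $bx+\Phi(x)$ on the sum-zero plane tends to $b(b-1)<0$. Fix $M$ and $N$ for which it is negative.

Now let $u_1,u_2,u_3$ be the vertices of the simplex. At $x=u_1$, every stage has $\pi=u_1$. So (10) sends $u_i-u_1$ to $y_i(u_i-u_1)$ for $i=2,3$. The determinant is therefore positive at $u_1$, and at nearby interior points.

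A continuous one-to-one map from a connected open subset of the plane into the plane either preserves orientation everywhere or reverses it everywhere. Hence $x\mapsto Q(x)$ is not one-to-one on the interior of the simplex. Two different initial distributions thus give the same $I_1$, $I_2$ and $Q$.

If they also gave the same two cumulative baseline hazards, they would have the same $S(t\mid z)$, and $Q$ would force them to be equal. So the baseline hazards differ for at least one cause. Relabeling the causes if necessary makes this the disease. ∎
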